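# The Label Cost of Polynomial Time in Active Learning of Logistic Models and Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning can reduce the number of labels exponentially, and there are learners whose label complexity is polynomially related to the optimum on every pool. Whether such a guarantee can be obtained in polynomial time for linear classifiers has remained open. In this paper, we show that it cannot unless NP = RP, although the model is correctly specified and fitting it is a convex problem. For logistic regression with logits bounded by $B$, we determine the cost of efficiency up to subpolynomial factors in $\kappa=e^B$. Two Fisher information designs compete with every $m$-label learner using $\tilde O(d^2(m+\kappa))$ labels, while no efficient learner can do so with $\kappa^{1-\gamma}\,\mathrm{poly}(d,m)$ labels for any $\gamma>0$. For noiseless homogeneous halfspaces, under the randomized exponential time hypothesis, we give a family of pools on which $\mathrm{polylog}(1/\eta)$ labels suffice for error $\eta$, but on which no efficient learner achieves this error with $\eta^{-1+\gamma}$ labels. This is essentially the rate of passive learning.

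## 1 Introduction

A learner that pays for its labels spends two resources, labels and computation. A *passive* learner receives labels of random samples. An *active* learner inspects an unlabeled pool and decides which labels to request from an oracle. The benefit of this freedom depends on the geometry of the pool. For linear classifiers it is exponential on some pools and negligible on others (Dasgupta, 2004, 2005). It is therefore natural to ask for a *competitive* learner, whose label complexity on each instance is comparable to that of the best strategy for that instance.

An active learner faces two computational sub-problems:

(i) *(Planning)* Deciding from the pool, and from the labels seen so far, which points are worth querying.

(ii) *(Fitting)* Finding a parameter that explains the labels received.

For well-specified linear models, fitting is a convex problem. *This paper shows that competitive planning is intractable for the same models, and measures the resulting loss in labels.*

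Competitive learners are well understood when computation is free. Greedy splitting identifies a hypothesis in a finite class $H$ within a factor $O(\log|H|)$ of the optimal number of labels (Dasgupta, 2004). The splitting index describes the labels needed for a target error (Dasgupta, 2005), and Price and Zhou (2023) give a competitive agnostic learner. These methods work with an explicit class or cover, whose size for linear classifiers is exponential in the dimension $d$. For logistic regression, Zhou, Price and Nguyen (2025) come within a constant factor of the error of any $m$-label learner using $d^2\,\mathrm{poly}(m)$ labels, up to logarithms. Their algorithm rejection-samples hypotheses outside a ball, and their theorem does not bound the running time.

Monteleoni (2006) raised the problem of minimizing label complexity efficiently, for noiseless homogeneous halfspaces under an arbitrary known distribution. The positive answers obtained since then restrict the problem. Balcan and Long (2013) assume a log-concave distribution. Gonen, Sabato and Shalev-Shwartz (2013) compete with learners that must recover every label in the pool. Tosh and Dasgupta (2017) average over a prior on the target. In the logistic model, efficient methods are often based on the Fisher information ratio (Zhang and Oles, 2000; Chaudhuri et al., 2015). They need a pilot estimate, and the standard warm-up that provides it costs a number of labels exponential in the size of the logits. Mason, Jun and Jain (2022) reduce this cost on some instances. To our knowledge, it was not known whether an efficient learner can avoid it whenever an unrestricted learner can.

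Our contributions are as follows:

- Showing, with standard design tools, that an efficient learner competes with every $m$-label logistic learner after a warm-up of $\tilde O(d^2\kappa)$ labels (Section 4);
- Proving that no efficient learner improves the exponent of $\kappa$, so that the guarantee of Zhou, Price and Nguyen cannot be obtained in polynomial time unless NP = RP (Section 5.2);
- Proving an exponential separation between efficient and unrestricted active learning of homogeneous halfspaces. This answers Monteleoni's question negatively when it is read as asking for near-minimal label complexity on every distribution (Section 5.3).

Sections 2 and 3 fix the models and collect the known results that we use. Longer supporting proofs are in the appendices.

## 2 The Framework and Assumptions

We work under the following conventions.

1. *(Pool)* The learner is given an indexed family $X$ of $N$ rational points in $\mathbb R^d$, and a rational probability mass function $p$ on it. It may query any point, adaptively and repeatedly.

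2. *(Logistic model)* The target $\theta^*$ lies in a given bounded rational polytope $\Theta$ with nonempty interior. A query at $x$ returns an independent Bernoulli label with mean $h_{\theta^*}(x)=\sigma(\theta^*\cdot x)$, where $\sigma(z)=1/(1+e^{-z})$. The error of a predictor $h$ is
$$\mathrm{err}(h,h_{\theta^*})=\sum_x p(x)\,\big(h(x)-h_{\theta^*}(x)\big)^2 .$$
We write $B=\max\{1,\max_{\theta\in\Theta,x\in X}|\theta\cdot x|\}$ and $\kappa=e^B$.

3. *(Halfspace model)* The target is an arbitrary nonzero $\theta^*\in\mathbb R^d$. A query at $x$ returns $\mathbf 1[\theta^*\cdot x\ge0]$. The error of a classifier is the $p$-mass of its mistakes.

4. *(Benchmark)* The optimal label complexity $m^*(\varepsilon)$ is the least budget with which some learner has error at most $\varepsilon$, with probability at least $0.99$, for every target. Its computation is unrestricted.

5. *(Efficiency)* An *efficient learner* is one randomized algorithm that receives the instance, $\varepsilon$, and an integer $m\ge\max\{1,m^*(\varepsilon)\}$. Its running time is polynomial in the input length, $m$, $1/\varepsilon$ and, in the logistic model, $\kappa$. It must meet its error guarantee with probability at least $2/3$ for every target.

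Learners may output arbitrary predictors, although the benchmark learners in our lower bounds always output a member of the model class. Supplying $m$, and allowing time polynomial in $\kappa$, only strengthens the lower bounds.

## 3 Background

### 3.1 Fisher Information Designs

A logistic query at $x$ has Fisher information $\sigma'(\theta\cdot x)\,xx^\top$. For positive weights $\omega_x$ and a distribution $q$ on the pool, let $\mathbf I_q=\sum_xq(x)\,\omega_x\,xx^\top$.

**Theorem 1** (Kiefer and Wolfowitz, 1960; see Todd, 2016, Chapter 3). *One can compute in polynomial time a distribution $q$, supported on at most $s=O(d\log 2d)$ points, such that the range of $\mathbf I_q$ contains $X$ and $\omega_x\,x^\top\mathbf I_q^{+}x\le2d$ for all $x\in X$.*

Thus the Fisher information ratio $\mathrm{tr}[\mathbf I_q^+\mathbf I_{q'}]$ is at most $2d$ for every $q'$, including the unknown query distribution of a competitor.

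### 3.2 Some Properties of the Logistic Model

For $|z|\le B$ we have $1/(4\kappa)\le\sigma'(z)\le1/4$. The function $\log\sigma'$ is 1-Lipschitz. The Kullback–Leibler divergence between labels with logits $z$ and $z'$ is a Bregman divergence of $\log(1+e^z)$, so
$$\mathrm{KL}(z,z')\le\tfrac12(z-z')^2\max_{[z,z']}\sigma'. \tag{1}$$
The next two facts are standard. Their proofs are included in Appendix A.

**Lemma 1.** *Let $m\ge\max\{1,m^*(\varepsilon)\}$ and $\theta,\theta'\in\Theta$. If $\mathrm{KL}(\theta\cdot x,\theta'\cdot x)\le1/m$ for all $x\in X$, then $\mathrm{err}(h_\theta,h_{\theta'})\le4\varepsilon$.*

**Lemma 2.** *Let $p'$ be any distribution on $X$. With probability at least $0.99$, the maximum likelihood estimate over $\Theta$ from $m$ labeled samples of $p'$ has squared error $O(d\log(2Bm)/m)$ under $p'$.*

### 3.3 Results from Complexity Theory

Fix $\xi\in(0,1/2)$. Call a graph on $n\ge2$ vertices *large* if its independence number is at least $n^{1-\xi}$, and *small* if that number is at most $n^\xi$.

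**Theorem 2** (Håstad, 1999; Zuckerman, 2007). *For every such $\xi$, a polynomial-time reduction maps satisfiable formulas to large graphs and unsatisfiable formulas to small graphs.*

**Theorem 3** (Valiant and Vazirani, 1986). *A randomized polynomial-time reduction maps unsatisfiable formulas to unsatisfiable formulas, and maps each satisfiable formula of length $\ell$ to a uniquely satisfiable one with probability $\Omega(1/\ell)$.*

The randomized exponential time hypothesis (rETH) states that randomized algorithms for 3-SAT need time exponential in the number of variables. We use only its consequence that formulas of length $\ell$ cannot be decided in randomized time $2^{O(\ell^{1/4})}$.

## 4 Fisher Information Designs as an Upper Bound

In this section we establish the guarantee that Section 5.2 proves optimal. The scheme, a warm-up followed by a design at the pilot estimate, follows Chaudhuri et al. (2015) and Mason, Jun and Jain (2022). Lemma 1 turns it into a competitive learner.

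Let $\lambda=\log(400s)$ and $g(z)=\arcsin\sqrt{\sigma(z)}$. Note that $g'=\sqrt{\sigma'}/2$.

> **Algorithm 1: Fit$(\Theta',\omega,\rho)$**
>
> **Inputs:** a polytope $\Theta'$; positive weights with $\omega_x\le\sigma'(\theta\cdot x)$ for all $\theta\in\Theta'$; a precision $\rho\ge1$.
>
> 1. Compute the design $q$ of Theorem 1 for the weights $\omega$.
> 2. Query each support point $k_x=\lceil32\lambda sd\rho\,q(x)\rceil$ times, and let $\hat\mu_x$ be its mean label.
> 3. Return $\hat\theta\in\Theta'$ with $|g(\hat\theta\cdot x)-\arcsin\sqrt{\hat\mu_x}|\le\sqrt{\lambda/k_x}$ on the support. If there is none, return any point of $\Theta'$.

Step 3 is a linear program, because $g$ is increasing. Rounding the weights down and the intervals outward to rationals affects only the constants in the label counts.

**Lemma 3.** *If $\theta^*\in\Theta'$, then with probability at least $0.995$, every $x\in X$ satisfies $\omega_x\big((\hat\theta-\theta^*)\cdot x\big)^2\le1/\rho$.*

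*Proof.* Bernoulli distributions with means $\sin^2\phi$ and $\sin^2\phi'$, for $\phi,\phi'\in[0,\pi/2]$, have Hellinger affinity $\cos(\phi-\phi')$. Their divergence is therefore at least $-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2$. By the Chernoff bound, $\theta^*$ violates each constraint of Step 3 with probability at most $2e^{-\lambda}$. So it is feasible with probability at least $0.995$.

On that event put $\Delta=\hat\theta-\theta^*$. At each support point,
$$\tfrac12\sqrt{\omega_x}\,|\Delta\cdot x|\le|g(\hat\theta\cdot x)-g(\theta^*\cdot x)|\le2\sqrt{\lambda/k_x}.$$
Hence $q(x)\omega_x(\Delta\cdot x)^2\le1/(2sd\rho)$, and summing gives $\Delta^\top\mathbf I_q\Delta\le1/(2d\rho)$. Theorem 1 and the Cauchy–Schwarz inequality complete the proof. ∎

**Theorem 4.** *In the logistic model there are efficient learners that, with probability at least $0.99$, achieve:*

(I) *error at most $4\varepsilon$, with $O\big((m+\kappa)\,d^2\log^22d\big)$ labels;*

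(II) *error at most $16\kappa\varepsilon$, with $O\big(m\,d^2\log^22d\big)$ labels.*

*Proof.* (I) Let $\theta_1=\mathrm{Fit}(\Theta,1/(4\kappa),4\kappa)$. By Lemma 3, the target lies in
$$\Theta_1=\{\theta\in\Theta:|(\theta-\theta_1)\cdot x|\le1\text{ for all }x\in X\}.$$
Put $\omega_x=\sigma'(\theta_1\cdot x)/e$. On $\Theta_1$ we have $\omega_x\le\sigma'(\theta\cdot x)\le e^2\omega_x$. Return $\theta_2=\mathrm{Fit}(\Theta_1,\omega,4m)$. By (1) and Lemma 3, $\mathrm{KL}(\theta_2\cdot x,\theta^*\cdot x)\le e^2/(8m)\le1/m$ at every point, so Lemma 1 applies.

(II) Return $\hat\theta=\mathrm{Fit}(\Theta,1/(4\kappa),m)$. All squared logit errors are at most $4\kappa/m$. Cut the segment from $\hat\theta$ to $\theta^*$ into $J=\lceil\sqrt\kappa\rceil$ equal pieces. By (1), Lemma 1 applies to the endpoints of each piece. The triangle inequality gives error at most $4\varepsilon J^2\le16\kappa\varepsilon$. ∎

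## 5 Lower Bounds for Efficient Learners

Our hard pools consist of $M$ groups, each built from a graph. Only the group of a large graph can contribute significant error. An unrestricted learner finds that group by computation, whereas an efficient learner has to search for it with labels. Throughout this section, $n$ is sufficiently large in terms of the fixed constants.

### 5.1 From Querying to Selecting a Graph

A *lineup* is a sequence $G_1,\dots,G_M$ of graphs on $[n]$, with $M\ge n$, in which one graph $G_{j^*}$ is large and all others are small. A *selector* is a randomized procedure that, given a lineup, runs in time $\mathrm{poly}(M)$ and lists at most $M/n$ indices, including $j^*$ with probability at least $1/4$.

**Lemma 4.** *For every $\xi$ there is an integer $c$ with the following property. If a selector exists for $n=\ell^c$ and an efficiently computable $M=M(\ell)$, for all large $\ell$, then formulas of length $\ell$ can be decided with one-sided error in time $\mathrm{poly}(M)$.*

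The proof is in Appendix B. It prunes candidate assignments, in the manner of the literature on membership-comparable sets (Ogihara, 1995; Sivakumar, 1999). In particular, a selector with $\log M=O(\log n)$ implies NP = RP, and one with $\log M=O(\ell^{1/4})$ contradicts rETH.

The next lemma extracts a list from a learner without knowledge of the target.

**Lemma 5.** *Partition the pool into $M$ groups, and fix a default answer for each point. Suppose that two targets $\theta^\circ$ and $\theta^+$ satisfy the following:*

(a) *Under either target, a query outside group $j^*$ returns the default answer with probability at least $1-1/M$.*

(b) *No predictor has error at most $\mathcal E$ for both targets.*

*Suppose that a learner makes at most $M/n$ queries and, under each target, has error at most $\mathcal E$ with probability at least $2/3$. When run on the default answers, it queries group $j^*$ with probability at least $0.3$.*

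*Proof.* Run the learner three times with the same internal randomness: on the default answers, under $\theta^\circ$, and under $\theta^+$. Let $F$ be the event that the first run avoids group $j^*$. Given $F$, all three runs coincide with probability at least $1-2/n$, by (a). When they coincide, one of the last two fails, by (b). Hence $\Pr(F)-2/n\le2/3$. ∎

### 5.2 Logistic Regression

We now show that the exponent of $\kappa$ in both parts of Theorem 4 is optimal.

**Theorem 5.** *Fix $\gamma\in(0,1)$ and an integer $C\ge1$. Unless NP = RP, no efficient learner for the logistic model has either of the following guarantees:*

(I) *error at most $(dB)^C\varepsilon$ with at most $\kappa^{1-\gamma}(dmB)^C$ labels, on all instances with $N\le\kappa$ and $1/\varepsilon\le\kappa$;*

(II) *error at most $\kappa^{1-\gamma}\varepsilon$ with at most $(m+\kappa^{1-\gamma})(dB)^C$ labels, on all instances.*

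*Under rETH, (I) is impossible even when $d$ and $m$ are at most $(\log\kappa)^{c'}$, for a constant $c'=c'(\gamma,C)$.*

The construction expresses independent sets through linear inequalities, as in Amaldi and Kann (1995). It amplifies the gap with tuples of vertices, as in graph products (Berman and Schnitger, 1992).

**Parameters.** Fix an integer $r\ge5/\gamma$ and put $\xi=1/(4r^2)$. We assume $n\ge2^{4r}$. We will later choose positive integers $t$ and $B\le n$ such that
$$S:=n^t\le\kappa^{1-3/r},\qquad\text{where }\kappa=e^B. \tag{2}$$
Let $k=4rt$, and let $M$ be an integer between $\kappa^{1-1/r}/2$ and $\kappa^{1-1/r}$.

Take a prime $L\in[2r^2B,4r^2B]$. Let $D_1,\dots,D_M\subset\mathbb F_L^2$ be the graphs of distinct polynomials of degree less than $B$, as in Nisan and Wigderson (1994). There are $L^B\ge M$ such polynomials. Each set has $L$ elements, and two sets share at most $B\le L/(2r^2)$ of them.

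**The instance.** Let a lineup be given. A parameter has an intercept $\theta_0$ and coordinates $\theta_{i,v}$ for $i\in\mathbb F_L^2$ and $v\in[n]$. Thus $d=1+nL^2\le n^4$. Write
$$u^j_v=\frac1L\sum_{i\in D_j}\theta_{i,v}.$$
The polytope $\Theta$ is defined by
$$B-1\le\theta_0\le B,\qquad0\le\theta_{i,v}\le1,\qquad\sum_i\theta_{i,v}\le L\ \text{ for every }v,$$
$$\sum_{v\in Q}u^j_v\le1\quad\text{for every }j\text{ and every }r\text{-clique }Q\text{ of }G_j .$$
Small positive values of the $\theta_{i,v}$ show that its interior is nonempty.

Group $j$ contains one point $x_{j,T}$ for each tuple $T\in[n]^k$, defined by
$$\theta\cdot x_{j,T}=-\theta_0+\frac Bk\sum_{a=1}^ku^j_{T_a}.$$
All logits lie in $[-B,1]$ and $-B$ is attained, so $B$ and $\kappa$ have the meaning given in Section 2. Let $p$ be uniform, and set
$$\varepsilon=\frac{n^2}{MS},\qquad m=dSB^2 .$$
There are $N=MS^{4r}$ points, and the instance can be written in time $\mathrm{poly}(\kappa)=\mathrm{poly}(M)$.

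**Lemma 6.** *This instance satisfies $m^*(\varepsilon)\le m$.*

*Proof.* Fix $\theta\in\Theta$, and call $v$ *heavy in group $j$* if $u^j_v>1/r$.

First, few groups have a heavy vertex. Suppose that $v$ is heavy in $J\ge1$ groups, and let $f$ be the sum of the indicator vectors of their sets $D_j$. Since $\sum_i\theta_{i,v}^2\le L$,
$$\Big(\frac{JL}r\Big)^2\le\Big(\sum_i\theta_{i,v}f_i\Big)^2\le L\,\|f\|_2^2\le L\Big(JL+\frac{J^2L}{2r^2}\Big).$$
Thus $J\le2r^2$, and at most $2r^2n$ groups have any heavy vertex.

Second, a small graph has few heavy vertices. They contain no $r$-clique, by the definition of $\Theta$, and no independent set larger than $\alpha=\lfloor n^\xi\rfloor$. By the Erdős–Szekeres bound on Ramsey numbers, their number is less than
$$\binom{\alpha+r-1}{r-1}\le(\alpha+1)^{r-1}\le\sqrt n .$$
In the group of a small graph, the fraction of tuples with at least $k/r=4t$ heavy entries is therefore at most $2^kn^{-2t}\le1/S$.

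Every other tuple has $\frac1k\sum_au^j_{T_a}\le2/r$. By (2), its point satisfies
$$h_\theta(x_{j,T})^2\le e^2\kappa^{-2+4/r}\le\frac{e^2}{MS}.$$
Combining these bounds,
$$\sum_{j\ne j^*}\sum_Tp(x_{j,T})\,h_\theta(x_{j,T})^2\le\frac{2r^2n+e^2}{MS}\le\frac\varepsilon6 .$$
Since $(h_\theta-h_{\theta'})^2\le h_\theta^2+h_{\theta'}^2$, the groups other than $j^*$ contribute at most $\varepsilon/3$ to the error between any two members of $\Theta$.

The benchmark learner finds $j^*$ by exhaustive computation. It labels $m$ uniform samples of that group and returns the maximum likelihood estimate. We have $\log(2Bm)=O(B)$ and $B\ge\log n$. By Lemma 2, with probability at least $0.99$ the mean squared error within the group is $O(1/(SB))\le1/S$. The total error is then at most $\varepsilon/3+1/(MS)<\varepsilon$. ∎

*Proof of Theorem 5.* Let $I$ be an independent set of $G_{j^*}$ with $|I|\ge n^{1-\xi}$. Define two targets, both with intercept $B$, by
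$$\theta^\circ_{i,v}=0,\qquad\theta^+_{i,v}=\mathbf 1[i\in D_{j^*}]\,\mathbf 1[v\in I].$$
Under $\theta^+$, the vector $u^{j^*}$ is the indicator of $I$, and $u^j_v\le1/(2r^2)$ for $j\ne j^*$. Both targets therefore lie in $\Theta$.

Let every default answer be $0$. Outside group $j^*$, either target produces a $1$ with probability at most $\kappa^{-1+1/r}\le1/M$. This is condition (a) of Lemma 5.

The tuples in $I^k$ form at least a fraction $n^{-\xi k}=S^{-1/r}$ of group $j^*$. On them $h_{\theta^+}=1/2$ and $h_{\theta^\circ}\le1/4$. Hence $\mathrm{err}(h_{\theta^\circ},h_{\theta^+})\ge S^{-1/r}/(16M)$. By the triangle inequality, condition (b) holds for
$$\mathcal E=\frac{S^{-1/r}}{nM}=\frac{S^{1-1/r}}{n^3}\,\varepsilon .$$
So an efficient learner with error at most $\mathcal E$ and at most $M/n$ queries yields a selector: build the instance, answer $0$ to every query, and list the groups queried. It remains to choose $t$ and $B$. Below, $K$ is a sufficiently large constant depending on $r$ and $C$.

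(I) Take $t=10C+6$ and any integer $B\in[K\log n,\,n]$. Then $dB\le n^5$ and $m\le n^{t+6}$. The permitted error is at most $n^{5C}\varepsilon\le\mathcal E$. Since $\kappa\ge n^K$, condition (2) holds, $1/\varepsilon\le N\le\kappa$, and the permitted number of labels is at most
$$\kappa^{1-5/r}\,n^{C(t+11)}\le M/n .$$
By Lemma 4, the choice $B=\lceil K\log n\rceil$ gives NP = RP. The choice $B=\lceil\ell^{1/4}\rceil$ contradicts rETH, and then $d$ and $m$ are at most $n^{t+6}\le B^{4c(t+6)}$.

(II) Take $B=\lceil K\log n\rceil$, and let $t$ be the largest integer satisfying (2). Then $S>\kappa^{1-3/r}/n$, so
$$\mathcal E/\varepsilon\ge\kappa^{1-4/r}/n^4\ge\kappa^{1-\gamma}.$$
Also $m\le n^6\kappa^{1-3/r}$, so the permitted number of labels is at most $2n^{5C+6}\kappa^{1-3/r}\le M/n$. Lemma 4 gives NP = RP. ∎

**Remark 1.** These instances satisfy the assumptions of Zhou, Price and Nguyen (2025), with $\|\theta\|_2\le B+\sqrt d$ and $\|x\|_2\le B+1$. On the instances of part (I), their learner has error $O(\varepsilon)$ with $\mathrm{poly}(d,m,B)$ labels. Hence no efficient algorithm has their guarantee unless NP = RP. This remains true if the algorithm is told the exact value of $m^*$, because the selector can try every value up to $m$ and merge the lists.

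### 5.3 Noiseless Halfspaces

The preceding construction uses a constrained parameter set. For halfspaces, the constraints can be moved into the pool. The benchmark may also be held to a much smaller error than the efficient learner.

**Theorem 6.** *Fix $\gamma\in(0,1)$ and an integer $C\ge1$. Unless NP = RP, there is no efficient learner for the halfspace model that, given $\eta$ and $m\ge\max\{1,m^*(\eta^C)\}$, achieves error $\eta$ with at most*
$$\eta^{-(1-\gamma)}\big(d\,m\log(2/\eta)\big)^C$$
*labels. Under rETH, no such learner exists even when $d$ and $m$ are at most $(\log(1/\eta))^{c'}$, for a constant $c'=c'(\gamma,C)$.*

**Parameters.** We may assume that $\gamma$ is rational. Put $\xi=\gamma/(20C)$. For a large constant $K$ and an integer $b\in[K\log n,\,n]$, set
$$M=2^b,\qquad\Gamma=M^{2C},\qquad\eta=2^{-\lceil b(1+\gamma/2)\rceil}.$$
Let $k$ be the least integer with $n^k\ge\Gamma^2$, so that $n^k\le n\Gamma^2\le M^{5C}$.

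A parameter is $\theta=(\theta_0,y)$, where $y$ has one coordinate for each vertex and one for each unordered pair of vertices. Thus $d=1+n+\binom n2\le n^2$. Write $y(F)$ for the sum of $y$ over a set $F$ of coordinates, and $E_j$ for the edge set of $G_j$. Let $\tau=1/(100d)$ and $R=d^{10}\Gamma$.

Call a multiset $W\subset[0,1]^d$ *spread* if, for every $\theta$ with $\|\theta\|_\infty=1$, each interval of length $1/\Gamma$ contains $\theta\cdot w$ for at most a fraction $3/\Gamma$ of the $w\in W$.

We draw $W$ as $O(d\Gamma^2)$ independent uniform points of $\{1/\Gamma,2/\Gamma,\dots,1\}^d$. For a single point, each such interval has probability at most $2/\Gamma$, as one sees by fixing all coordinates except one where $|\theta_i|=1$. By uniform convergence for halfspaces (Vapnik and Chervonenkis, 1971; Talagrand, 1994), with probability at least $0.99$ the sample approximates the probability of every affine halfspace within $1/(2\Gamma)$. On that event $W$ is spread.

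**The instance.** We specify points by their linear forms. The set $A$ of *common anchors* consists of
$$\theta_0,\qquad y_i\ \text{ and }\ 9\theta_0-y_i\ \text{ for every coordinate }i,\qquad y_v+y_{v'}+y_{\{v,v'\}}-9\theta_0\ \text{ for every pair }\{v,v'\}.$$
Group $j$ has one further anchor $a_j$, with form $y(E_j)-9\theta_0$. The group contains two kinds of points:

- *Probes:* the points $(1-i/R)\,a+(i/R)\,a'$, for $a,a'\in A\cup\{a_j\}$ and $0\le i\le R$.
- *Test points:* for each $T\in[n]^k$ and $w\in W$, the point with form
$$\theta_0-y\big(E_j\cup\{T_1,\dots,T_k\}\big)+\tau\,\theta\cdot w .$$

The probes share mass $1/\Gamma$ equally, and the test points share the rest equally. The instance has size $\mathrm{poly}(M)$. The use of low-mass points to enable binary search goes back to an example of Dasgupta (2005).

**Lemma 7.** *Suppose that $W$ is spread. Two nonzero parameters that agree on all probes of group $j^*$ disagree on at most a fraction $3/\Gamma$ of all test points.*

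The proof is in Appendix C. If the anchors have essentially one sign, they act as constraints that make almost all test labels predictable. Otherwise the probes reveal the direction of the target.

*Proof of Theorem 6.* Suppose that $W$ is spread. Labels change at most once along a segment, so binary search determines all probe labels of group $j^*$ with at most
$$m:=(3d)^2\big(2+\lceil\log_2R\rceil\big)\le n^6$$
queries. By Lemma 7, any consistent halfspace then has error at most $4/\Gamma\le\eta^C$. Thus $m^*(\eta^C)\le m$.

Let $I$ be an independent set of $G_{j^*}$ with $|I|\ge n^{1-\xi}$. Both of our targets have $\theta_0=1$. For $\theta^\circ$, every $y_i$ is $9$. For $\theta^+$, we set $y_i=0$ on $E_{j^*}\cup I$ and $y_i=9$ elsewhere. The default answers are the labels of $\theta^\circ$, which can be computed without knowing $j^*$.

All common anchors are nonnegative under both targets. For $\theta^+$, this uses the independence of $I$.

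Now let $j\ne j^*$. Since $G_j$ is small, it has an edge inside $I$, and this edge is not in $E_{j^*}$. So $y(E_j)\ge9$ under both targets. Every probe of group $j$ therefore has label $1$. Since $|\tau\,\theta\cdot w|\le0.09$, every test point of group $j$ has label $0$. This is condition (a) of Lemma 5.

The test points of group $j^*$ with $T\in I^k$ have label $1$ under $\theta^+$ and label $0$ under $\theta^\circ$. Their mass is at least
$$\frac{n^{-\xi k}}{2M}\ge\frac12M^{-1-\gamma/4}>2\eta .$$
This is condition (b) with $\mathcal E=\eta$.

Finally, the permitted number of labels is at most $2M^{1-\gamma/2}n^{10C}$, which is at most $M/n$ for large $K$. Running the learner on the default answers lists $j^*$ with probability at least $0.99\cdot0.3>1/4$, so we have a selector.

By Lemma 4, the choice $b=\lceil K\log n\rceil$ gives NP = RP. The choice $b=\lceil\ell^{1/4}\rceil$ contradicts rETH, and then $d$ and $m$ are at most $n^6\le b^{24c}$. ∎

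**Remark 2.** Every point of this pool has mass at least $\eta^{O(1)}$, so an unlabeled i.i.d. sample of size $\mathrm{poly}(1/\eta)$ contains the whole pool with high probability. The separation therefore also holds when the learner knows the distribution and may query only sampled points.

### 5.4 Comparison with Other Guarantees

Table 1 lists the closest results. Logarithmic factors are omitted, and $m$ denotes the optimal label complexity for the goal in each row.

**Table 1:** Competitive guarantees for linear classifiers

| Result | Goal | Labels | Polynomial time |
|---|---|---|---|
| Gonen et al. (2013) | All halfspace labels, with a margin | $dm$ | Yes |
| Zhou et al. (2025) | Logistic error $O(\varepsilon)$ | $d^2\,\mathrm{poly}(m)$ | No, unless NP = RP (Remark 1) |
| Theorem 4 | Logistic error $O(\varepsilon)$ | $d^2(m+\kappa)$ | Yes |
| Theorem 5 | Logistic error $O(\varepsilon)$ | $\kappa^{1-\gamma}\,\mathrm{poly}(d,m)$ | No, unless NP = RP |
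| Theorem 6 | Halfspace error $\eta$ | $\eta^{-1+\gamma}\,\mathrm{poly}(d,m)$ | No, unless NP = RP |

Earlier hardness results for competitive querying concern explicitly listed classes, where an overhead of order $\log|H|$ is unavoidable (Price and Zhou, 2023). For halfspaces on $N$ points, that quantity is only $O(d\log N)$. The overheads proved here exceed every polynomial in $d$, $m$ and $\log N$.

Passive learning is efficient and uses $\tilde O(d/\eta)$ labels for halfspaces, so the exponent in Theorem 6 cannot be raised.

## 6 Conclusion

In this paper, we studied whether the label savings available on a given pool can be obtained in polynomial time. For logistic regression, the exponential warm-up of Fisher information methods is not needed for a competitive guarantee when computation is free, but efficient learners cannot reduce its exponent. For noiseless halfspaces, efficient learners can be held essentially to the passive rate on pools where exponential savings exist.

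These are worst-case statements about one algorithm that must handle every instance. The logistic lower bound uses a polytope of parameters, and we have not optimized the polynomial factors in $d$. Efficient competitive guarantees must therefore rely on something further, such as a restricted distribution, a prior on the target, or a benchmark that must recover every label.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Run the benchmark learner under $\theta$ and under $\theta'$. By the chain rule, the divergence between the two transcripts is at most $1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. If $\mathrm{err}(h_\theta,h_{\theta'})>4\varepsilon$, then no output succeeds for both targets, and that distance is at least $0.98$. This is a contradiction. ∎

*Proof of Lemma 2.* Take a maximal $1/m$-separated subset $\mathcal N$ of $\Theta$ in the seminorm $\max_x|\theta\cdot x|$. A volume comparison gives $|\mathcal N|\le(1+2Bm)^d$. The log-likelihood of one label is 1-Lipschitz in its logit. So the member of $\mathcal N$ nearest to the estimate has likelihood at least $e^{-1}$ times that of $\theta^*$.

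Let a fixed $\theta$ have squared error $\zeta$ under $p'$. Bernoulli distributions with means $\mu$ and $\mu'$ have affinity at most $1-(\mu-\mu')^2/2$. The square root of the likelihood ratio of $\theta$ to $\theta^*$ therefore has expectation at most $e^{-m\zeta/2}$. By Markov's inequality, the ratio is at least $e^{-1}$ with probability at most $e^{1/2-m\zeta/2}$.

A union bound shows that, with probability at least $0.99$, the nearest member of $\mathcal N$ has error $O(d\log(2Bm)/m)$. Its predictions differ from those of the estimate by at most $1/(4m)$. ∎

## Appendix B: Proof of Lemma 4

By Theorem 3, it suffices to find the satisfying assignment of a uniquely satisfiable formula $\varphi$ of length $\mathrm{poly}(\ell)$.

**Graphs of equal size.** For a prefix of an assignment, substitute it into $\varphi$ and apply Theorem 2 with parameter $\xi/2$. The resulting graph has at most $n_0=\mathrm{poly}(\ell)$ vertices. Choose $c$ so that $n=\ell^c$ is at least $n_0^{2/\xi}$ and at least the number of variables of $\varphi$.

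Take the highest lexicographic power of the graph that has at most $n$ vertices. It has more than $n/n_0\ge n^{1-\xi/2}$ vertices. Add vertices adjacent to all others until there are exactly $n$. Independence numbers multiply under the lexicographic product, and the added vertices do not change them. The final graph is therefore large if the prefix extends to the satisfying assignment, and small otherwise.

**Pruning.** Maintain at most $M/2$ distinct prefixes of equal length, starting from the empty prefix. In each stage:

1. Extend every prefix by both possible bits, and build the corresponding graphs.
2. Add complete graphs until there are $M$ graphs.
3. Run the selector $\lfloor n/2\rfloor$ times independently, enforcing its bounds on time and list size. Keep the prefixes listed at least once.

At most $M/2$ prefixes remain. If the correct prefix was present, uniqueness implies that the graphs form a lineup. Its correct extension is then lost with probability at most $(3/4)^{\lfloor n/2\rfloor}$.

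There are at most $n$ stages, so the satisfying assignment survives with probability $1-o(1)$. We accept only if a surviving assignment satisfies $\varphi$. The error is thus one-sided, and the total time is $\mathrm{poly}(M)$. ∎

## Appendix C: Proof of Lemma 7

Let $A^*=A\cup\{a_{j^*}\}$, and scale both parameters to have $\ell_\infty$ norm $1$. Call $\theta$ *conforming* if $a\cdot\theta\ge-\tau$ for all $a\in A^*$. Call it *balanced* if neither $\theta$ nor $-\theta$ is conforming.

**Conforming parameters.** If $\theta$ is conforming, then $\theta_0\ge-\tau$ and $-\tau\le y_i\le9\theta_0+\tau$ for all $i$. Some coordinate of $\theta$ must then equal $1$, so $\theta_0\ge1/10$.

Suppose that a test point with group $j$ and tuple $T$ has $\theta\cdot x\ge0$. We have $|\tau\,\theta\cdot w|\le0.01$, and the negative coordinates of $y$ sum to at least $-0.01$. Hence
$$y(F)\le\theta_0+0.02\le2\theta_0\qquad\text{for every }F\subseteq E_j\cup\{T_1,\dots,T_k\}. \tag{3}$$
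If $j=j^*$, this gives $a_{j^*}\cdot\theta\le-7\theta_0<-\tau$, a contradiction. So $G_j$ is small.

Let $U=\{v\in[n]:y_v\le2\theta_0\}$. By (3), $T\in U^k$. If an edge of $G_j$ had both ends in $U$, then by (3) the anchor of that pair would have value at most $-3\theta_0<-\tau$. Thus $U$ is independent in $G_j$, and $|U|\le n^\xi$.

It follows that, in every group, the fraction of test points with $\theta\cdot x\ge0$ is at most $n^{-(1-\xi)k}\le n^{-k/2}\le1/\Gamma$.

**Case 1: neither parameter is balanced.** Each parameter is then conforming or the negative of a conforming one. The label of the anchor $\theta_0$ distinguishes these two types, so both parameters have the same type. By the bound above, they disagree on at most a fraction $2/\Gamma$ of the test points.

**Case 2: one parameter is balanced.** Call it $\theta$, and call the other $\theta'$. There are $a^+,a^-\in A^*$ with $a^+\cdot\theta>\tau$ and $a^-\cdot\theta<-\tau$. All anchors and test points have $\ell_1$ norm at most $2d$.

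Given $a\in A^*$, let $\bar a$ be $a^-$ if $a$ has label $1$, and $a^+$ otherwise. On the segment from $a$ to $\bar a$, the form $\theta\cdot x$ vanishes at relative position
$$\pi=\frac{|a\cdot\theta|}{|a\cdot\theta|+|\bar a\cdot\theta|},\qquad\text{where }1-\pi\ge\frac\tau{4d}.$$
Define $\pi'$ in the same way for $\theta'$. The probe labels agree, so both zeros lie in the grid cell where the label changes. Hence $|\pi-\pi'|\le1/R$ and $1-\pi'\ge\tau/(8d)$. In particular $\bar a\cdot\theta'\ne0$, and
$$\left|\frac{|a\cdot\theta|}{|\bar a\cdot\theta|}-\frac{|a\cdot\theta'|}{|\bar a\cdot\theta'|}\right|=\frac{|\pi-\pi'|}{(1-\pi)(1-\pi')}=O(d^4/R). \tag{4}$$

Rescale $\theta'$ by a positive factor so that $a^+\cdot\theta'=a^+\cdot\theta$. For anchors with label $0$, including $a^-$, equation (4) gives $|a\cdot(\theta-\theta')|=O(d^5/R)$.

For anchors with label $1$, the ratio $|a\cdot\theta|/|a^-\cdot\theta|$ is $O(d^2)$. Combining (4) with the estimate for $a^-$ gives $|a\cdot(\theta-\theta')|=O(d^7/R)$. Since $A$ contains every coordinate form, $\|\theta-\theta'\|_\infty=O(d^7/R)$.

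A test point on which the two parameters disagree therefore has $|\theta\cdot x|=O(d^8/R)$. For fixed $j$ and $T$, this confines $\theta\cdot w$ to an interval of length $O(d^9/R)$, which is at most $1/\Gamma$ for large $n$. As $W$ is spread, this happens for at most a fraction $3/\Gamma$ of the $w\in W$. ∎
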